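\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Av}{Av}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{problem}{The Inverse Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\bf The Minimax Exponent of the Inverse Problem for Infinitely Divisible Moving Average Random Fields}
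\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pure jump moving average random field with a known simple kernel $f$ is observed at $N$ points of a fixed lattice. We determine, up to logarithmic factors, the minimax risk for estimating the L\'evy density of its integrator away from the origin, when the small jumps are at most of gamma type with intensity $\alpha$. For every simple $f$, either the density is not identifiable, or the risk over a Sobolev class of order $s$ is $N^{-2s/(2s+1+\kappa)}$. For certain degenerate kernels the upper bound requires $s$ to be large. The number $\kappa$ is given by a min--max formula over supports and dimensions of subspaces of the shift-invariant space generated by $f$. It can be arbitrarily much smaller than its counterpart for the marginal distribution, and it has phase transitions in $\alpha$. The lower bound holds for all estimators based on the whole dependent sample.
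\end{abstract}

\noindent
Keywords: Infinitely divisible random measure; moving average; L\'evy density; minimax rate; shift-invariant space; submodularity.

\section{Introduction}

Let $\Lambda$ be a stationary, independently scattered, pure jump random measure on $\R^d$ with L\'evy density $v_0$, and let
\begin{equation}\label{eq:X}
X(t)=\int_{\R^d}f(t-y)\,\Lambda(dy),\qquad t\in\R^d,
\end{equation}
where $f$ is a known simple function. We observe $X$ at $N$ points of a lattice with fixed mesh size and ask how accurately $v_0$ can be recovered.

This problem was posed by Karcher, Roth, Spodarev and Walk \cite{KRSW}. They estimate the L\'evy density of $X(0)$ and then solve a dilation equation for $v_0$, assuming that one value of $f$ dominates the others. Gl\"uck, Roth and Spodarev \cite{GRS} developed a solution theory of that equation for general kernels, and Roth \cite{Roth} studied linear functionals. For $d=1$, Belomestny, Panov and Woerner \cite{BPW} use the Mellin transform. Belomestny, Orlova and Panov \cite{BOP} treat a special family of kernels and give logarithmic minimax rates for three scalar parameters in the presence of a Brownian component. All these estimators are built from the marginal empirical characteristic function.

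The benchmark comes from L\'evy processes \cite{NR}. If the characteristic function of an increment decays like $|u|^{-\beta}$, the optimal squared error for an $s$-smooth L\'evy density away from the origin is $N^{-2s/(2s+1+2\beta)}$, see Kappus \cite{Kappus}. Polynomial decay corresponds to $v_0(x)+v_0(-x)\sim\alpha/|x|$ as $x\to0$, cf.\ \cite{Trabs}, and $X(0)$ then has $\beta=\alpha|\supp f|$. To our knowledge, the optimal rate for the dependent sample from \eqref{eq:X} has not been determined.

We show that $2\beta$ has to be replaced by a geometric quantity $\kappa\le 2\beta$, which we identify for every simple kernel, mesh size and dimension (Theorem \ref{thm:main}). Some consequences are as follows.
\begin{enumerate}
\item The dependent sample can be polynomially more informative than $N$ independent copies of $X(0)$. For $f=\id_{[0,\ell)}$, $\ell>1$, and mesh size one we have $2\beta=2\alpha\ell$, whereas $\kappa=2\alpha\min\{\ell,2\}$ for $\ell\notin\N$ and $\kappa=2\alpha$ for $\ell\in\N$.
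\item No dominance condition is needed. Identifiability fails only under an exact sign symmetry of the sampled kernel.
\item The rate is in general better than that of independent copies of any single linear statistic of the field. For the kernel $\id_{[0,3/2)}+2\cdot\id_{[3/2,2)}$ and mesh size one, such statistics give at best $4\alpha$, whereas
\[
\kappa=\begin{cases}7\alpha/2,&\alpha\le 2/5,\\ 6\alpha-1,&2/5\le\alpha\le1/2,\\ 4\alpha,&\alpha\ge1/2.\end{cases}
\]
\end{enumerate}

Several ingredients are borrowed. Logarithmic derivatives of empirical characteristic functions are standard in this area, and their multivariate version was used for linear factor models by Bonhomme and Robin \cite{BR}. We separate ridge functions by differencing, as in the proof of the Darmois--Skitovich theorem \cite{KLR}. The factorization in Lemma \ref{lem:gcd} is of a type known for shift-invariant spaces \cite{Ron,BDR}, and the last step of our estimator is the iteration of \cite{KRSW}. The main new steps are an averaging of the empirical characteristic function over high transversal frequencies, and a lower bound showing that this averaging extracts all the available information.

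The paper is arranged as follows. Section \ref{sec:prelim} collects notation and tools. Section \ref{sec:main} states the main result. In Section \ref{sec:space} we find which integrals of $\Lambda$ can be recovered from the sample. Section \ref{sec:upper} constructs the estimator, and Section \ref{sec:lower} gives the lower bound. In Section \ref{sec:ex} we compute $\kappa$ for particular kernels. Two technical proofs are placed in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $|A|$ for the Lebesgue measure of $A\subset\R^d$, $\supp p=\{p\ne0\}$, and $\F g(u)=\int e^{iux}g(x)\,dx$. A \emph{simple kernel} is a Borel function with finitely many values and bounded support of positive measure. Positive constants $c,C$ may change from line to line. They may depend on the kernel, the mesh size, the loss and the parameter class, but not on $N$ or on the member of the class.

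\subsection{Pure Jump Random Measures}

For a simple function $p$ put $\Lambda(p)=\int p\,d\Lambda$. As in \cite[Section 5]{KRSW}, drift and Gaussian part vanish:
\[
\E e^{i\Lambda(p)}=\exp\int_{\R^d}K(p(y))\,dy,\qquad K(u)=\int_\R(e^{iux}-1)v_0(x)\,dx.
\]
We parametrize by $g(x)=xv_0(x)$. Fix $s\in\N=\{1,2,\dots\}$, $\alpha>0$ and $R>\alpha\sqrt{s+1}/2$. Let $\G=\G(s,\alpha,R)$ consist of all $g$ with $v_0\geq0$ such that
\begin{description}
\item[(G1)] $e^{|x|}g(x)$ belongs to $H^s(\R\setminus\{0\})$ and $\sum_{l=0}^s\int_{\R\setminus\{0\}}|(e^{|x|}g)^{(l)}|^2dx\le R^2$,
\item[(G2)] $\alpha_g:=g(0+)-g(0-)\le\alpha$.
\end{description}
Note that $\alpha_g\ge0$. Typical members are gamma, bilateral gamma and compound Poisson measures.

\begin{lemma}\label{lem:K}
The following holds uniformly in $g\in\G$.
\begin{enumerate}
\item[(i)] $K'=i\F g$ and $\F g(u)=\sum_{l=0}^{s-1}c_l(1-iu)^{-l-1}+\F\rho(u)$, where $c_0=\alpha_g$, $|c_l|\le C$ and $\|\rho\|_{H^s(\R)}\le C$.
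\item[(ii)] $|K'(u)|\le C/(1+|u|)$, $|K''(u)|\le C$ and $\operatorname{Re}K(u)=-\alpha_g\log(1+|u|)+O(1)$.
\item[(iii)] On $\{|u|\ge1\}$ we have $K=K_0+K_1$, where $|K_0^{(k)}(u)|\le C_k|u|^{-k}$ for $k\ge1$, and
\[
\sup_{|u|\ge\omega}|K_1(u)|+\int_{|u|\ge\omega}|K_1'(u)|\,du\le C\omega^{1/2-s},\qquad\omega\ge1.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $c_0,\dots,c_{s-1}$ successively so that $\rho=g-\sum_lc_lx^le^{-x}\id_{x>0}/l!$ and its first $s-1$ derivatives have no jump at $0$. This gives (i). By the Cauchy--Schwarz inequality, $\|\F\rho\|_1\le C$ and $\int_{|u|\ge\omega}|\F\rho|\le C\omega^{1/2-s}$. The norms $\|g\|_1$, $\|xg\|_1$ and the total variation of $g$ are bounded, which gives the first two claims in (ii). The third follows by integrating (i). For (iii), let $K_1$ be the primitive of $i\F\rho$ on each half-line that vanishes at infinity.
\end{proof}

\subsection{Poisson Processes and Assouad's Lemma}

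Let $\Pi$ be a Poisson process with finite intensity measure $\mu$. The Mecke formula states that
\begin{equation}\label{eq:mecke}
\E\sum_{z\in\Pi}\Psi(z,\Pi)=\int\E\Psi(z,\Pi+\delta_z)\,\mu(dz)
\end{equation}
for integrable $\Psi$. If $\mu=\mu_0+\theta\mu'$ with a finite signed measure $\mu'$, then for bounded $\Psi$
\begin{equation}\label{eq:pert}
\frac{d}{d\theta}\E\Psi(\Pi)=\int\E[\Psi(\Pi+\delta_z)-\Psi(\Pi)]\,\mu'(dz).
\end{equation}
See \cite[Chapters 4 and 19]{LP}.

We use Assouad's lemma in the following form \cite[Theorem 2.12]{Tsy}. Let $P_\theta$, $\theta\in\{-1,1\}^m$, be laws whose total variation distance is at most $1/2$ whenever the indices differ in one coordinate. Then every estimator of $\theta$ has expected Hamming loss at least $m/4$ for some $\theta$.

\section{Inverse Problem and Main Result}\label{sec:main}

Fix a mesh size $\Delta>0$. For $j\in\Z^d$ put $f_j=f(\Delta j-\cdot)$ and $Y_j=X(\Delta j)=\Lambda(f_j)$. Let $W=\{1,\dots,n\}^d$, $N=n^d$, and $I_\delta=\{x\in\R:|x|\ge\delta\}$ with a fixed $\delta>0$.

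\begin{problem}
Determine the order of
\[
\mathcal R_N=\inf_{\hat g}\sup_{g\in\G}\E\|\hat g-g\|^2_{L^2(I_\delta)},
\]
where the infimum is over all estimators based on $(Y_j)_{j\in W}$.
\end{problem}

A jump of $\Lambda$ of size $x$ at $y$ adds $xF(y)$ to $Y$, where $F(y)=(f_j(y))_{j\in\Z^d}$ is a finitely supported sequence. A \emph{cell} is a level set $A=\{y:F(y)=F_A\}$ with $F_A\ne0$ and $|A|>0$. Cells are bounded, and there are finitely many of them up to shifts by $\Delta\Z^d$. Almost surely, $Y=\sum_A\Lambda(A)F_A$. We call $A$ \emph{paired} if there is a cell $A'$ with $F_{A'}=-F_A$ and $|A'|=|A|$. If $f\ge0$, no cell is paired. A set of cells is identified with its union.

For an arbitrary sequence $c\in\R^{\Z^d}$, the locally finite sum $p=\sum_jc_jf_j$ takes the value $p(A)=\langle c,F_A\rangle$ on $A$. Let
\[
\Sp=\Big\{p=\sum_jc_jf_j:\ c\in\R^{\Z^d},\ p(A)=0\text{ for all but finitely many }A\Big\}.
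\]
For a finite dimensional subspace $V\subset\Sp$, let $\supp V$ be the set of cells on which some element of $V$ is nonzero. Put $|V|=|\supp V|$, $V_A=\{p\in V:p(A)=0\}$ and
\begin{equation}\label{eq:gamma}
\gamma_\alpha(V)=\min_{U\subset V}\big(\alpha|U|+\dim V-\dim U\big),
\end{equation}
where $U$ runs through all subspaces. If an unpaired cell exists, define
\begin{equation}\label{eq:kappa}
\kappa=\min_{V,A}\big(2\alpha|V|-\gamma_\alpha(V_A)\big)
=\min_{V,A}\ \max_{U\subset V_A}\big(2\alpha|V|-\alpha|U|-\dim(V_A/U)\big).
\end{equation}
The minimum is over finite dimensional $V\subset\Sp$ and unpaired cells $A\in\supp V$.

Finally, let $A_1,\dots,A_m$ represent the cells up to shifts. Let $G$ be a greatest common divisor of the real Laurent polynomials $P_a(z)=\sum_jF_{A_a}(j)z^{-j}$, $a=1,\dots,m$, in $d$ variables. We call $f$ \emph{regular} if $G$ has no zero on the torus $|z_1|=\dots=|z_d|=1$. This holds, for instance, if the spectral density of $Y$ is positive, because that density is proportional to $\sum_a|A_a||P_a|^2$.

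\begin{theorem}\label{thm:main}
Let $f$ be a simple kernel on $\R^d$ and $\Delta>0$.
\begin{enumerate}
\item[(a)] If all cells are paired, two elements of $\G$ that differ on $I_\delta$ give the same law of $Y$.
\item[(b)] If some cell is unpaired, then for all large $N$
\[
\mathcal R_N\ge(\log N)^{-C}N^{-2s/(2s+1+\kappa)}.
\]
\item[(c)] If some cell is unpaired, there is $s_0=s_0(f,\Delta,\alpha)$, equal to $1$ for regular $f$, such that for $s\ge s_0$ and all large $N$
\[
\mathcal R_N\le(\log N)^{C}N^{-2s/(2s+1+\kappa)}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Here is the heuristic meaning of \eqref{eq:kappa}. To read a jump in $A$ with precision $1/\omega$ from the statistics $\Lambda(p)$, $p\in V$, the other jumps in $\supp V$ must be smaller than $1/\omega$. This has probability about $\omega^{-\alpha|V|}$. The statistics from $V_A$ do not see the jump, so they can be used to discard sites where this event fails. A fraction of at most about $\omega^{-\gamma_\alpha(V_A)}$ of the sites survives. In \eqref{eq:gamma}, the statistics from $U$ are small because the jumps in $\supp U$ are small, and the others are small by chance. The squared signal divided by the variance is then $\omega^{-\kappa}$.
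\end{remark}

\begin{remark}
We do not determine the logarithmic factors or the least $s_0$ for non-regular kernels. The estimator uses $s$, $\alpha$ and $R$, but not $\alpha_g$.
\end{remark}

Let $\sigma\le|\supp f|$ be the least value of $|\supp p|$ over all $p\in\Sp$ that are nonzero on some unpaired cell.

\begin{proposition}\label{prop:kappa}
The minimum in \eqref{eq:kappa} is attained, and $\kappa$ is a continuous piecewise linear function of $\alpha$. Moreover $\alpha\sigma<\kappa\le2\alpha\sigma$, and $\kappa=2\alpha\sigma$ whenever $2\alpha\min_A|A|\ge1$.
\end{proposition}

\begin{proof}
One-dimensional spaces $V$ give $\kappa\le2\alpha\sigma$. The choice $U=V_A$ gives
\begin{equation}\label{eq:easy}
2\alpha|V|-\gamma_\alpha(V_A)\ge\alpha(2|V|-|V_A|)\ge\alpha(|V|+|A|)>\alpha\sigma.
\end{equation}
So only spaces with $|V|\le2\sigma$ matter. For these, only finitely many affine functions of $\alpha$ occur in \eqref{eq:kappa}.

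For the last claim let $r=\dim V_A$ and take $p\in V\setminus V_A$. Subtracting an element of $V_A$, we can make $p$ vanish on $r$ cells of $\supp V_A$. Hence $|V|\ge\sigma+r\min_{A'}|A'|$, while $\gamma_\alpha(V_A)\le r$.
\end{proof}

\section{Recovery of Integrals of $\Lambda$ from the Sample}\label{sec:space}

An element $p\in\Sp$ need not be a finite combination of the $f_j$, so $\Lambda(p)$ need not be observable. We show that it is observable up to a small independent error. For a Laurent polynomial $H$, let $\|H\|$ be the $\ell^2$-norm of its coefficients. Write $P_a=GQ_a$. Let $p_H$ be the function that vanishes outside the cells and whose value on $A_a+\Delta k$ is the coefficient of $z^k$ in $Q_aH$. Then $\|p_H\|_2\le C\|H\|$.

\begin{lemma}\label{lem:gcd}
For every Laurent polynomial $H$, the equation $Gc=H$ has a solution $c=\sum_{j\in\Z^d}c_jz^j$ in formal series, and $p_H=\sum_jc_jf_j$ for every solution. Moreover, $\Sp$ is the set of all $p_H$.
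\end{lemma}

\begin{proof}
Choose an integer linear form that takes distinct values on the exponents of $G$. Then $G=bz^k(1-G_1)$, where the form is positive on all exponents of $G_1$. Hence $\sum_{l\ge0}G_1^l$ is a well defined formal series, and it yields a solution.

For any $c$, the value of $\sum_jc_jf_j$ on $A_a+\Delta k$ is the coefficient of $z^k$ in $P_ac$. This gives the second claim and $p_H\in\Sp$. Conversely, if $\sum_jc_jf_j\in\Sp$, then all $H_a=P_ac$ are Laurent polynomials, and $Q_bH_a=Q_aH_b$. So the rational function $H=H_a/Q_a$ does not depend on $a$. Its reduced denominator divides every $Q_a$ and is therefore a unit.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $\bq$ be a finite vector of elements of $\Sp$, supported in a finite set $S$ of cells. There are $L\in\N$ and $\vartheta\in(0,1/2]$ such that the sets $S+\Delta Ll$, $l\in\Z^d$, are disjoint and the following holds for large $n$. There is a vector $\bq_n$ of linear combinations of the $f_j$, $\|j\|_\infty\le n/4$, with
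\[
\bq_n=\bq\ \text{ on }S+\Delta L\Z^d,\qquad\|\bq_n-\bq\|_2\le Cn^{-\vartheta}.
\]
For regular $f$, the last bound can be replaced by $Ce^{-cn}$.
\end{lemma}

\begin{proof}
Normalize $G$ so that $|G|\le1$ on the torus. Some negative power $|G|^{-4\vartheta}$ is integrable there. Indeed, a measure preserving substitution $z_i\mapsto z_iz_1^{k_i}$, $i\ge2$, makes the leading coefficient of $G$ in $z_1$ a monomial. One then factorizes in $z_1$ and applies H\"older's inequality.

For a coordinate $p_H$ of $\bq$ and $b\in\N$ put $H_b=H(z)(1-G(z)G(z^{-1}))^b$. Then $H_b\equiv H$ modulo $G$. Since $(1-y^2)^{2b}\le C(by^2)^{-2\vartheta}$ on $(0,1]$, Parseval's identity gives $\|H_b\|\le Cb^{-\vartheta}$. For regular $f$ it gives $\|H_b\|\le Ce^{-cb}$.

Let $J$ be the finite set of $k$ for which $p_{z^k}$ does not vanish on $S$. For $k\in J$, truncate a formal solution of $Gc=z^k$ to a large cube and call the result $c'$. Then $T_k=z^k-Gc'$ has no exponent in $J$. Choose $L$ so large that the shifts of $S$ are disjoint and that the union of $J$ and the exponent sets of all $T_k$ injects into $\Z^d/L\Z^d$.

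In $H_b$, replace each monomial $z^{k+Ll}$ with $k\in J$, $l\in\Z^d$ by $z^{Ll}T_k$. The result $H_b'$ is congruent to $H$, has no exponent in $J+L\Z^d$, and satisfies $\|H_b'\|\le C\|H_b\|$. In particular, $p_{H_b'}$ vanishes on $S+\Delta L\Z^d$. The exponents of $(H-H_b')/G$ lie in $[-Cb,Cb]^d$. So $p_{H-H_b'}$ with $b=\lfloor cn\rfloor$ is the required approximation.
\end{proof}

\begin{proposition}\label{prop:reduce}
Let $\bq$ be as above and $\omega=N^{1/(2s+1+\kappa)}$. There is $s_0$, equal to $1$ for regular $f$, with the following property. For $s\ge s_0$ and large $N$ one can compute from the sample $M\ge cN$ vectors $\zeta_l=\xi_l+\eta_l$ such that the $\xi_l$ are independent copies of $\Lambda(\bq)$, the family $(\eta_l)$ is independent of $(\xi_l)$, and
\[
P\big(\max_l|\eta_l|>C\omega^{-2}\big)\le C/N.
\]
\end{proposition}

\begin{proof}
The vector $\zeta_l=\Lambda(\bq_n(\cdot-\Delta Ll))$ is observable for at least $cN$ values of $l$. Put $\xi_l=\Lambda(\bq(\cdot-\Delta Ll))$. The $\xi_l$ are integrals over disjoint parts of $S+\Delta L\Z^d$, and all $\eta_l=\zeta_l-\xi_l$ are integrals over its complement. This gives the independence claims.

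A coordinate $p$ of $\bq_n-\bq$ is constant on cells, so $\|p\|_\infty\le C\|p\|_2$. For $k\ge2$, the $k$th cumulant $\int p^k\,dy\int x^kv_0\,dx$ of $\Lambda(p)$ is thus at most $C_k\|p\|_2^k$ in modulus. With $b=\E\eta_l$, which does not depend on $l$, we obtain
\begin{equation}\label{eq:eta}
(\E|\eta_l-b|^k)^{1/k}\le C_k\|\bq_n-\bq\|_2,\qquad k\ge 2.
\end{equation}
For regular $f$, both this bound and $b$ are exponentially small in $n$, and Markov's inequality finishes the proof.

In general $b$ is not small, and we estimate it coordinatewise from half of the $\zeta_l$. Put $\beta=\alpha|S|$ and choose $s_0$ so that $\omega^{2\beta+4}\le n^{\vartheta/2}$ for $s\ge s_0$. For one coordinate, let $\psi$ be the characteristic function of $\xi_l$. Let $\hat\psi$ and $\tilde\psi$ be the empirical characteristic functions of the $\zeta_l$ and the $\zeta_l-b$ in the first half. With $u=\omega^2$, set
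\[
\hat b=\operatorname{Im}\frac{\hat\psi'(u)}{\hat\psi(u)}=b+\operatorname{Im}\frac{\tilde\psi'(u)}{\tilde\psi(u)}.
\]
By \eqref{eq:eta} and Rosenthal's inequality for the $\xi_l$, the variable $|\tilde\psi(u)-\psi(u)|+|\tilde\psi'(u)-\psi'(u)|$ has $L^k$-norm at most
\[
C_k(N^{-1/2}+\omega^2n^{-\vartheta})\le C_k\,\omega^{-2\beta-2}n^{-\vartheta/2}.
\]
Take $k$ large. With probability at least $1-C/N$, this variable is at most $\omega^{-2\beta-2}$ and $\max_l|\eta_l-b|\le\omega^{-2}$. Lemma \ref{lem:K} gives $|\psi(u)|\ge c\omega^{-2\beta}$ and $|\psi'(u)/\psi(u)|\le C\omega^{-2}$. Hence $|\hat b-b|\le C\omega^{-2}$ on this event. The vectors $\zeta_l-\hat b$ from the second half have all the stated properties.
\end{proof}

\section{Estimation of the L\'evy Density $v_0$}\label{sec:upper}

In this section we prove Theorem \ref{thm:main}(c). Throughout, $\omega=N^{1/(2s+1+\kappa)}$ and $N$ is large.

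Fix a minimizer $(V,A_0)$ in \eqref{eq:kappa}. Let $[A_0]$ be the finite set of cells $A$ for which $F_A$ is a multiple of $F_{A_0}$. Choose a basis $\bp=(p_1,\dots,p_r)$ of $V_{A_0}$ and $p_0\in V\setminus V_{A_0}$ with $\max_{A\in[A_0]}|p_0(A)|=1$. Put
\[
S_1=\supp V_{A_0},\qquad S_0=\supp V\setminus S_1\supset[A_0].
\]
Choose also a finite combination $p_*$ of the $f_j$ that vanishes on $[A_0]$ and on no other cell of $S_0$. A generic coefficient sequence orthogonal to $F_{A_0}$ will do. The vector $\Lambda(p_0,\bp,p_*)$ has characteristic function
\[
\psi(u,w,\tau)=\exp\sum_A|A|\,K\big(up_0(A)+w\cdot\bp(A)+\tau p_*(A)\big).
\]

Apply Proposition \ref{prop:reduce} to $\bq=(p_0,\bp,p_*)$. The final estimator will be projected onto the ball of radius $R$ in $L^2(I_\delta)$, so the exceptional event contributes at most $C/N$ to the risk. We therefore condition on $(\eta_l)$ and treat these vectors as deterministic, with $|\eta_l|\le C\omega^{-2}$.

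\subsection{The Averaged Empirical Characteristic Function}

Choose $w_0\in\R^r$ with $|w_0\cdot\bp(A)|\ge2|p_0(A)|+3$ for all $A\in S_1$. Let $\Av_w$ denote the average over the ball with centre $w_0$ and a small fixed radius $\varepsilon$. If $r=0$, there is no averaging. For $|u|\le2\omega$ and $|\tau|\le1$ define
\[
\hat\Phi(u,\tau)=\frac1M\sum_{l=1}^M\Av_w e^{i(u,\omega w,\tau)\cdot\zeta_l},\qquad
\Phi(u,\tau)=\E\hat\Phi(u,\tau)=\Av_w(\mu\psi)(u,\omega w,\tau),
\]
where $\mu(t)=M^{-1}\sum_le^{it\cdot\eta_l}$. At the arguments used, $\mu=1+O(\omega^{-1})$ and $|\partial_u^k\mu|\le C_k\omega^{-2k}$.

For $A\in S_1$, the argument $x_A(w)=up_0(A)+\omega w\cdot\bp(A)+\tau p_*(A)$ satisfies
\begin{equation}\label{eq:high}
\omega\le|x_A(w)|\le C\omega
\end{equation}
on the ball. By Lemma \ref{lem:K}, $K(x_A(w))$ and $K_0(x_A(w))$ vary by at most $C\varepsilon$ there. For small $\varepsilon$ the average therefore causes no cancellation, and Lemma \ref{lem:K}(ii) gives
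\begin{equation}\label{eq:Phi}
|\Phi|\ge c\,\omega^{-\alpha_g|V|},\qquad |\Gamma|\le C_1\quad\text{for }\Gamma=\partial_u\Phi/\Phi.
\end{equation}
Let $\hat\Gamma$ be the projection of $\partial_u\hat\Phi/\hat\Phi$ onto the disc of radius $C_1$, with $\hat\Gamma=0$ if $\hat\Phi=0$. The following power counting bound is proved in the Appendix.

\begin{lemma}\label{lem:count}
Let $\bp$ be a basis of an $r$-dimensional space $U_0\subset\Sp$. Uniformly in $a\in[0,\alpha]$ and $\omega\ge2$,
\[
\int_{|w|\le1}\prod_A(1+\omega|w\cdot\bp(A)|)^{-a|A|}\,dw\le C\omega^{-\gamma_a(U_0)}(\log\omega)^r.
\]
\end{lemma}

\begin{lemma}\label{lem:var}
Uniformly in $|u|\le2\omega$ and $|\tau|\le1$, we have $\E|\hat\Gamma-\Gamma|^2\le CN^{-1}\omega^\kappa(\log\omega)^r$.
\end{lemma}

\begin{proof}
Distinguishing whether or not $|\hat\Phi-\Phi|\le|\Phi|/2$, we get
\[
|\hat\Gamma-\Gamma|\le C\big(|\hat\Phi-\Phi|+|\partial_u\hat\Phi-\partial_u\Phi|\big)/|\Phi|.
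\]
The $l$th summand of $\hat\Phi$ has squared modulus $\Av_w\Av_{w'}e^{i(0,\omega(w-w'),0)\cdot\zeta_l}$. For $\partial_u\hat\Phi$, this is multiplied by the square of the first coordinate of $\zeta_l$. Since $K'$ and $K''$ are bounded, $|\partial_u^k\psi|\le C|\psi|$ for $k\le2$. By Lemmas \ref{lem:K}(ii) and \ref{lem:count}, both second moments are at most
\[
C\Av_w\Av_{w'}|\psi(0,\omega(w-w'),0)|\le C\omega^{-\gamma_{\alpha_g}(V_{A_0})}(\log\omega)^r.
\]
The summands are independent. It remains to use \eqref{eq:Phi} and the fact that $a\mapsto2a|V|-\gamma_a(V_{A_0})$ is increasing, with value $\kappa$ at $a=\alpha$.
\end{proof}

By \eqref{eq:high}, the cells of $S_1$ enter only through frequencies of order $\omega$. This makes their contribution to $\Gamma$ very smooth, up to a small remainder.

\begin{lemma}\label{lem:bias}
Uniformly in $|u|\le2\omega$ and $|\tau|\le1$,
\[
\Gamma(u,\tau)=i\sum_{A\in S_0}|A|\,p_0(A)\,\F g\big(up_0(A)+\tau p_*(A)\big)+a(u,\tau)+O(\omega^{-s-1/2}),
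\]
where $|\partial_u^ka|\le C_k\omega^{-k-1}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
The factors of $\psi$ from cells outside $S_1$ do not depend on $w$, and they produce the displayed sum. The rest of $\Gamma$ is $\partial_uH/H$, where
\[
H=\Av_w\Big[\mu(u,\omega w,\tau)\exp\sum_{A\in S_1}|A|K(x_A(w))\Big].
\]
Define $H_0$ in the same way with $K_0$ in place of $K$, and put $a=\partial_uH_0/H_0$. Both integrands, as well as $H$ and $H_0$, have comparable moduli. Lemma \ref{lem:K}(iii) and \eqref{eq:high} give $|\partial_u^kH_0|\le C_k\omega^{-k}|H_0|$, which proves the bounds for $a$. They also give $|K_1(x_A(w))|\le C\omega^{1/2-s}$ and, since $\bp(A)\neq0$,
\[
\Av_w|K_1'(x_A(w))|\le\frac C\omega\int_{|x|\ge\omega}|K_1'(x)|\,dx\le C\omega^{-s-1/2}.
\]
Hence $|H-H_0|\le C\omega^{1/2-s}|H_0|$ and $|\partial_u(H-H_0)|\le C\omega^{-s-1/2}|H_0|$. It follows that $\partial_uH/H=a+O(\omega^{-s-1/2})$.
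\end{proof}

\subsection{Differencing and Fourier Inversion}

Put $h=1/\log N$. For each of the $q$ cells $A\in S_0\setminus[A_0]$ define
\[
(\nabla_A\Gamma)(u,\tau)=\Gamma\big(u+h,\ \tau-hp_0(A)/p_*(A)\big)-\Gamma(u,\tau),
\]
and let $\nabla$ be the product of these commuting operators. The operator $\nabla_A$ annihilates every function of $up_0(A)+\tau p_*(A)$. On functions of $u$ alone it is the difference with step $h$. Set
\[
\D g(x)=\sum_{A\in[A_0]}|A|\sign(p_0(A))\,g\big(x/p_0(A)\big),\qquad Q(x)=(e^{ihx}-1)^q\,\D g(x).
\]
Since $p_*$ vanishes on $[A_0]$, Lemma \ref{lem:bias} yields
\begin{equation}\label{eq:diff}
\nabla\Gamma(u,0)=i\F Q(u)+\nabla a(u,0)+O(\omega^{-s-1/2}),\qquad|u|\le\omega.
\end{equation}
Take a smooth $\chi$ with support in $(-1,1)$ and $\chi=1$ on $[-1/2,1/2]$. Define
\[
\hat Q(x)=\frac1{2\pi i}\int e^{-iux}\chi(u/\omega)\,\nabla\hat\Gamma(u,0)\,du,\qquad
\widehat{\D g}(x)=\frac{\hat Q(x)}{(e^{ihx}-1)^q}\,\id\{0<|x|\le\log N\}.
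\]

\begin{lemma}\label{lem:Dg}
For every fixed $\delta'>0$, we have $\E\|\widehat{\D g}-\D g\|^2_{L^2(I_{\delta'})}\le(\log N)^C\omega^{-2s}$.
\end{lemma}

\begin{proof}
By Plancherel's identity, $\|\F^{-1}b\|_{L^2(I_{\delta'})}\le C\min\{\|b\|_2,\|b^{(s)}\|_2\}$. We apply this to each part of $\F(\hat Q-Q)$.

By Lemma \ref{lem:var}, the stochastic part has expected squared norm at most $CN^{-1}\omega^{\kappa+1}(\log\omega)^r=C\omega^{-2s}(\log\omega)^r$. The remainder in \eqref{eq:diff} has norm $O(\omega^{-s})$. The $s$th derivative of $\chi(u/\omega)\nabla a(u,0)$ has norm $O(\omega^{-s-1/2})$.

There remains $(1-\chi(u/\omega))\F Q(u)$. Here $\F Q$ is a fixed linear combination of the functions $\F g(p_0(A)(u+kh))$, $A\in[A_0]$, $0\le k\le q$. Decompose them by Lemma \ref{lem:K}(i). The part coming from $\rho$ has norm $O(\omega^{-s})$. The $s$th derivative of the other part is $O(|u|^{-s-1})$ and vanishes for $|u|\le\omega/2$.

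Thus $\E\|\hat Q-Q\|^2_{L^2(I_{\delta'})}\le C\omega^{-2s}(\log\omega)^r$. Finally, $|e^{ihx}-1|\ge ch$ for $\delta'\le|x|\le\log N$, and $\|\D g\|_{L^2(|x|>\log N)}\le C/N$ by (G1).
\end{proof}

\subsection{Solution of the Dilation Equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
The operator $\D$ preserves parity, so we treat the odd and the even part of $g$ separately on $(0,\infty)$. Let $\bar g$ be one of them. The cell $A$ contributes $|A|\,\bar g(x/|p_0(A)|)$ to $\D\bar g(x)$ in the odd case, and the same term multiplied by $\sign p_0(A)$ in the even case. Since $A_0$ is unpaired, its contribution is not cancelled in either case. Collecting terms, we get
\[
\D\bar g(x)=\sum_{i=0}^{i_0}a_i\,\bar g(x/b_i),\qquad a_i\ne0,\quad b_0>b_1>\dots>b_{i_0}>0.
\]
Hence $\bar g=y+T\bar g$ on $[\delta,\infty)$, where
\[
y(x)=a_0^{-1}\D\bar g(b_0x),\qquad T\bar g(x)=-\sum_{i\ge1}\frac{a_i}{a_0}\,\bar g(b_0x/b_i).
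\]
Lemma \ref{lem:Dg} provides an estimator $\hat y$ with squared risk at most $(\log N)^C\omega^{-2s}$ in $L^2[\delta,\infty)$. This suffices if $i_0=0$.

Otherwise, $T$ is bounded on $L^2[\delta,\infty)$, though it need not be a contraction. The function $T^k\bar g$ depends only on the restriction of $\bar g$ to $[(b_0/b_1)^k\delta,\infty)$. Let $k_N=O(\log\log N)$ be the least $k$ with $(b_0/b_1)^k\delta\ge\log N$. Then $\|T^k\|\le(\log N)^C$ for $k\le k_N$, and $\|T^{k_N}\bar g\|\le(\log N)^C/N$ by (G1). Since
\[
\bar g=\sum_{k<k_N}T^ky+T^{k_N}\bar g,
\]
the estimator $\sum_{k<k_N}T^k\hat y$ has squared risk at most $(\log N)^C\omega^{-2s}$. Combine the two parities, take the real part and project onto the ball of radius $R$.
\end{proof}

\section{Lower Bound for the Risk}\label{sec:lower}

Let $\Lambda_*$ be the symmetric variance gamma measure with L\'evy density $v_*(x)=\alpha e^{-2|x|}/(2|x|)$. For $g_*=xv_*$ we have $\alpha_{g_*}=\alpha$, and the sum in (G1) equals $(s+1)\alpha^2/4<R^2$. The next result, proved in the Appendix, quantifies how well $\Lambda_*$ hides one additional jump.

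\begin{proposition}\label{prop:hide}
For every unpaired cell $A$ there is a finite set of cells $B_A\ni A$ with the following property. Let $\xi$ be standard normal and independent of $\Lambda_*$, and put
\[
Z_A(x)=xF_A+\sum_{A'\in B_A}\Lambda_*(A')F_{A'}.
\]
Then for all large $k$
\[
\E\big(\E[\sin(k\xi)\mid Z_A(\xi)]\big)^2\le k^{-\kappa}(\log k)^C.
\]
\end{proposition}

We choose the sets $B_A$ compatibly with shifts. Their diameters and the constant $C$ are then uniform in $A$.

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (b)]
Let $\phi$ be the standard normal density, $\omega\in\N$ and $\epsilon=\omega^{-s-1/2}/2$. For $\theta=(\theta_k)_{\omega<k\le2\omega}\in[-1,1]^\omega$ put
\[
v_\theta=v_*+u_\theta,\qquad u_\theta(x)=\lambda\phi(x)\Big(1+\epsilon\sum_k\theta_k\sin kx\Big),\qquad g_\theta=xv_\theta.
\]
The bracket lies in $[1/2,3/2]$, and its $H^s$-norm over a period is bounded uniformly in $\omega$ and $\theta$. So $g_\theta\in\G$ for a small fixed $\lambda>0$. Orthogonality of the sines on $[\delta,\delta+2\pi]$ gives
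\begin{equation}\label{eq:sep}
\|g_\theta-g_{\theta'}\|^2_{L^2(I_\delta)}\ge c\epsilon^2\sum_k(\theta_k-\theta_k')^2.
\end{equation}

Realize $\Lambda$ as $\Lambda_*+\sum_{(y,x)\in\Pi}x\delta_y$, where $\Pi$ is an independent Poisson process with intensity $u_\theta(x)\,dy\,dx$. The sample involves only the set $S_W$ of the $O(N)$ cells $A$ for which $F_A$ does not vanish on $W$. Let $\Psi(Y)\in[0,1]$ depend only on $(Y_j)_{j\in W}$, and let $\xi$ be an independent standard normal variable. By \eqref{eq:pert} and $\E\sin(k\xi)=0$,
\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial\theta_k}\E_\theta\Psi(Y)=\epsilon\lambda\sum_{A\in S_W}|A|\,\E_\theta\big[\sin(k\xi)\Psi(Y+\xi F_A)\big].
\end{equation}
The substitution $\xi\mapsto-\xi$ shows that the terms of paired cells cancel. If all cells are paired, the law of the sample does not depend on $\theta$, for any $W$. This proves (a).

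Now fix $k$ and $\theta$. For unpaired $A$ let $m_A(z)=\E[\sin(k\xi)\mid Z_A(\xi)=z]$ and
\[
\Xi_A=\sum_{(y,x)\in\Pi,\ y\in A}\frac{\lambda\phi(x)}{u_\theta(x)}\,m_A(Z_A(x)).
\]
The vector $Y+\xi F_A$ is the sum of $Z_A(\xi)$ and a vector independent of $(\xi,Z_A(\xi))$. Together with \eqref{eq:mecke}, this gives
\[
\lambda|A|\,\E_\theta[\sin(k\xi)\Psi(Y+\xi F_A)]
=\lambda|A|\,\E_\theta[m_A(Z_A(\xi))\Psi(Y+\xi F_A)]
=\E_\theta[\Xi_A\Psi(Y)].
\]
The choice $\Psi=1$ shows that $\Xi_A$ is centred. Given $\Lambda_*$, it is a Poisson sum with bounded total intensity, and $\lambda\phi/u_\theta\le2$. So Proposition \ref{prop:hide} yields
\[
\E_\theta\Xi_A^2\le C\,\E\, m_A(Z_A(\xi))^2\le\omega^{-\kappa}(\log\omega)^C.
\]
Moreover, $\Xi_A$ and $\Xi_{A'}$ are independent unless $B_A$ meets $B_{A'}$. For each $A$ this happens for a bounded number of cells $A'$. By \eqref{eq:deriv} and the Cauchy--Schwarz inequality,
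\[
\Big|\frac{\partial}{\partial\theta_k}\E_\theta\Psi(Y)\Big|^2
\le\epsilon^2\,\E_\theta\Big(\sum_{A\in S_W\text{ unpaired}}\Xi_A\Big)^2
\le N\omega^{-2s-1-\kappa}(\log\omega)^C.
\]
Choose $\omega=\lceil(N(\log N)^{C'})^{1/(2s+1+\kappa)}\rceil$ with a large $C'$. Then the right-hand side is at most $1/16$ for large $N$. Integrating over $\theta_k\in[-1,1]$ shows that neighbouring vertices of the cube give laws at total variation distance at most $1/2$. Assouad's lemma and \eqref{eq:sep} yield $\mathcal R_N\ge c\epsilon^2\omega\ge c\omega^{-2s}$, which is (b).
\end{proof}

\section{The Exponent for Particular Kernels}\label{sec:ex}

\begin{example}[Independent observations]\label{ex:iid}
Suppose that the $f_j$ have disjoint supports, so that we observe $N$ independent copies of $X(0)$. Suppose also that some cell is unpaired. Then $V_A$ vanishes on the whole set $\supp f_j$ that contains $A$. Hence $2|V|-|V_A|\ge2|\supp f|$, and \eqref{eq:easy} gives $\kappa=2\alpha|\supp f|$. This agrees with the exponent for L\'evy processes in \cite{Kappus}.
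\end{example}

\begin{example}[Kernels given on the sampling grid]\label{ex:grid}
Let $f$ be constant on the cubes $\Delta(j+[0,1)^d)$. The cells are then cubes, none is paired, and $G=P_1$. By Lemma \ref{lem:gcd}, $\Sp$ contains the indicator of a cell. So \eqref{eq:easy} gives $\kappa=2\alpha\Delta^d$, whatever the values of $f$ and the size of its support. This includes a kernel with the values $1$ and $-1$ on two cubes, for which the marginal equation has no unique solution \cite[Section 4]{KRSW}.
\end{example}

\begin{example}[Fine lattices]
If $f\ge0$ and $j$ is a unit coordinate vector, the function $f_0-f_j$ shows that $\kappa\le2\alpha|\{f\ne f(\cdot+\Delta j)\}|$. This tends to $0$ with $\Delta$. For the indicator of a convex body it is $O(\Delta)$.
\end{example}

\begin{example}[Moving sums]
Let $d=\Delta=1$ and $f=\id_{[0,\ell)}$. For $\ell\in\N$, Example \ref{ex:grid} gives $\kappa=2\alpha$. Now let $\ell=q+\theta$ with $q\in\N$ and $0<\theta<1$. We claim that
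\[
\kappa=2\alpha\min\{\ell,2\}.
\]
The cells are the intervals cut out by $\Z\cup(\Z-\ell)$. A step function on finitely many cells lies in $\Sp$ if and only if its jumps at $j-\ell$ and $j$ are opposite for every $j$. Glue $j-\ell$ to $j$. The cells become the edges of a graph on $\Z$: an edge of length $\theta$ joins $j$ to $j+q$, and an edge of length $1-\theta$ joins $j$ to $j+q+1$. The space $\Sp$ becomes the space of finitely supported circulations.

The net numbers of steps of the two types along a cycle form a multiple of $(q+1,-q)$. If this multiple is nonzero, the cycle has length at least $(q+1)\theta+q(1-\theta)=\ell$. Otherwise it uses each type at least twice and has length at least $2$. In view of $f_0$ and $f_0-f_1$, we get $\sigma=\min\{\ell,2\}$.

Given $(V,A)$, assign capacity $1$ to the edges of $\supp V_A$ and capacity $2$ to the other edges of $\supp V\setminus\{A\}$. Both $\supp V$ and $\supp V_A$ are unions of cycles, so every cut between the endpoints of $A$ has capacity at least $2$. The max-flow min-cut theorem gives two paths between these endpoints that jointly respect the capacities. Adding $A$ to each, we get two cycles of total length at most $2|V|-|V_A|$. Now \eqref{eq:easy} gives $\kappa\ge2\alpha\sigma$, and the claim follows from Proposition \ref{prop:kappa}.
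\end{example}

\begin{example}[Phase transitions]
Let $d=\Delta=1$ and $f=\id_{[0,3/2)}+2\cdot\id_{[3/2,2)}$. On the two halves of $(k-1,k]$, the function $\sum_jc_jf_j$ equals $c_k+2c_{k+1}$ and $c_k+c_{k+1}$. Thus $G=1$, all elements of $\Sp$ are finite combinations, and $\sigma=2$. The best one-dimensional $V$ gives the value $4\alpha$ in \eqref{eq:kappa}.

Let $\dim V\ge2$, and let $J$ be the set of indices $j$ for which $c_j$ does not vanish identically on $V$. If $J$ is not an interval, then $|V|\ge4$. If $J$ is an interval, the two outer unit intervals lie in $\supp V$, and so does at least half of each of the $\card J-1$ inner ones. For $\card J=3$, the space $V$ cannot vanish on half of both inner intervals, since $\dim V\ge2$. Hence $|V|\ge7/2$ unless $J$ consists of two neighbours, and \eqref{eq:easy} then gives a value of at least $4\alpha$.

Up to shifts, there remains $V=\operatorname{span}\{f_0,f_1\}$ with $|V|=3$. The best choice of $A$ is an inner cell, for which $|V_A|=5/2$. Therefore
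\[
\kappa=\min\big\{4\alpha,\ 6\alpha-\min\{5\alpha/2,1\}\big\},
\]
which is the formula in the Introduction. By Example \ref{ex:iid}, independent copies of any single statistic $\Lambda(p)$, $p\in\Sp$, give an exponent of at least $4\alpha$. For $\alpha<1/2$, the sample from the field is thus polynomially more informative than $N$ such copies.
\end{example}

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Given $w$, choose cells recursively for $i=1,\dots,r$. Let $A^i$ minimize $|w\cdot\bp(A)|$ over $A\in\supp U_{i-1}$, and put $U_i=(U_{i-1})_{A^i}$. Then $\dim U_i=r-i$. The numbers $t_i=\log(1+\omega|w\cdot\bp(A^i)|)$ satisfy $0=:t_0\le t_1\le\dots\le t_r\le\log(C\omega)$. The integrand is at most $\exp(-a\sum_it_i(|U_{i-1}|-|U_i|))$.

Split the ball into finitely many parts according to the cells $A^i$ and the signs of $w\cdot\bp(A^i)$. On each part, $dw=C\omega^{-r}e^{t_1+\dots+t_r}dt$. Summation by parts gives
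\[
\sum_it_i\big(1-a|U_{i-1}|+a|U_i|\big)=\sum_i(t_i-t_{i-1})\big(\dim U_{i-1}-a|U_{i-1}|\big)\le t_r\big(r-\gamma_a(U_0)\big).
\]
Since $0\le r-\gamma_a(U_0)\le r$, integration over $t\in[0,\log(C\omega)]^r$ proves the claim.
\end{proof}

We turn to Proposition \ref{prop:hide}. Fix an unpaired cell $A_0$. For finite sets of cells $T\subset B$ with $A_0\in B$ put
\begin{gather*}
\Sp_B=\{(\langle c,F_A\rangle)_{A\in B}:c\in\R^{\Z^d}\},\qquad V_B(T)=\{p\in\Sp_B:p=0\text{ on }B\setminus T\},\\
\nu(T)=\dim\{p\in V_B(T):p(A_0)=0\},\qquad
\gamma^B(T)=\min_{T'\subset T}\big(\alpha|T'|+\nu(T)-\nu(T')\big).
\end{gather*}
Call $T$ \emph{revealing} if some $p\in V_B(T)$ has $p(A_0)\ne0$. Note that $\gamma^B(T)\le\alpha|T|$. We first show that the boundary of a large set $B$ does not lower the exponent.

\begin{lemma}\label{lem:box}
There is a finite set $B\ni A_0$ such that $2\alpha|T|-\gamma^B(T)\ge\kappa$ for every revealing $T\subset B$.
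\end{lemma}

\begin{proof}
Suppose not. Let finite sets $B_i\ni A_0$ increase to the set of all cells, and let $T_i\subset B_i$ be revealing sets that violate the inequality. Then $\alpha|T_i|<\kappa$, so $\card T_i$ is bounded. Along a subsequence, $T_i$ is the disjoint union of a fixed finite set $T$ and a set $T_i'$ that eventually avoids each $B_j$.

The spaces $V_{B_j}(T)\subset\R^T$ decrease with $j$, so they equal a fixed space $V$ for $j\ge j_0$. An element $p\in V$, extended by zero, respects every linear relation among the $F_A$. Thus $F_A\mapsto p(A)$ extends to a linear form on the finitely supported sequences. This means that $V\subset\Sp$.

For large $i$, the restriction to $B_{j_0}$ of any $p\in V_{B_i}(T_i)$ belongs to $V$. Consequently
\[
V_{B_i}(T_i)=V\oplus V_{B_i}(T_i'),
\]
and the second summand vanishes on $A_0$. As $T_i$ is revealing, $A_0\in\supp V$. Let $U$ attain the minimum in $\gamma_\alpha(V_{A_0})$. The choice $T'=\supp U\cup T_i'$ gives $\gamma^{B_i}(T_i)\le\gamma_\alpha(V_{A_0})+\alpha|T_i'|$. Therefore
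\[
2\alpha|T_i|-\gamma^{B_i}(T_i)\ge2\alpha|V|-\gamma_\alpha(V_{A_0})\ge\kappa,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:nested}
For every chain $B\supset T_1\supset\dots\supset T_l$, the minima defining $\gamma^B(T_i)$ are attained at sets $\tilde T_1\supset\dots\supset\tilde T_l$.
\end{lemma}

\begin{proof}
The dimension formula for sums of subspaces gives $\nu(T)+\nu(T')\le\nu(T\cup T')+\nu(T\cap T')$. Hence $J(T)=\alpha|T|-\nu(T)$ is submodular. Suppose that $\tilde T_i$ minimizes $J$ over the subsets of $T_i$, and that $T'$ minimizes it over the subsets of $T_{i+1}$. Then
\[
J(T'\cap\tilde T_i)\le J(T')+J(\tilde T_i)-J(T'\cup\tilde T_i)\le J(T').
\]
So we may take $\tilde T_{i+1}=T'\cap\tilde T_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hide}]
Take $B_{A_0}=B$ from Lemma \ref{lem:box} and write $Z=Z_{A_0}(\xi)$.

\emph{Step 1: a Gaussian mixture.} The variable $\Lambda_*(A)$ has characteristic function $(1+u^2/4)^{-\alpha|A|/2}$. It is therefore centred normal with a random variance, which is gamma distributed with shape $\alpha|A|/2$ and rate $2$. Write this variance as $e^{-2t_A}$. Then $t\in\R^B$ has density
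\[
\pi(t)=c\exp\Big(-\alpha\sum_{A\in B}|A|t_A-2\Theta\Big),\qquad\Theta=\Theta(t)=\sum_{A\in B}e^{-2t_A}.
\]
Given $t$, the vector $Z$ has a centred normal density $q_t$ on the Euclidean space $\mathcal H=\operatorname{span}\{F_A:A\in B\}$, with covariance
\[
\Sigma_t=F_{A_0}F_{A_0}^\top+\sum_{A\in B}e^{-2t_A}F_AF_A^\top.
\]
Let $q=\int q_t\,\pi(t)\,dt$. Given $(Z,t)$, the variable $\xi$ is normal with variance
\[
\varsigma^2(t)=\min_{p\in\Sp_B}\Big[(1-p(A_0))^2+\sum_{A\in B}e^{-2t_A}p(A)^2\Big].
\]
Hence $|\E[\sin(k\xi)\mid Z,t]|\le e^{-k^2\varsigma^2(t)/2}$. Bayes' formula and Minkowski's inequality give
\begin{equation}\label{eq:mink}
\big\|\E[\sin(k\xi)\mid Z]\big\|_{L^2}\le\int e^{-k^2\varsigma^2(t)/2}\Big(\int_{\mathcal H}\frac{q_t^2}{q}\Big)^{1/2}\pi(t)\,dt.
\end{equation}

\emph{Step 2: the determinant.} Put $D(t)=(\det\Sigma_t)^{1/2}$ and $T_y=\{A\in B:t_A>y\}$ for $y\ge0$. We claim that
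\begin{equation}\label{eq:det}
c\le D(t)\exp\int_0^\infty\nu(T_y)\,dy\le C\qquad\text{for }t\in[0,\infty)^B.
\end{equation}
Consider the vectors $F_A$ with weights $t_A$, together with an extra copy of $F_{A_0}$ of weight $0$. By the Cauchy--Binet formula, $-\log D(t)$ differs by $O(1)$ from the least total weight of a basis of $\mathcal H$ chosen among them. The span of the vectors of weight at most $y$ has codimension $\nu(T_y)$. So every basis contains at least $\nu(T_y)$ vectors of weight greater than $y$. The basis chosen greedily in order of increasing weight contains exactly that many, for every $y$. This proves \eqref{eq:det}.

\emph{Step 3: a lower bound for $q$.} Fix $t\in\R^B$. By Lemma \ref{lem:nested} there are sets $\tilde T_y\subset T_y$, decreasing in $y$, that attain $\gamma^B(T_y)$. Let $\tilde t_A$ be the length of $\{y\ge0:A\in\tilde T_y\}$, so that $0\le\tilde t_A\le\max\{t_A,0\}$. Consider the cube of all $t'$ with
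\[
0\le\min\{t_A,\tilde t_A\}-t_A'\le1/4,\qquad A\in B.
\]
On this cube, $e^{-2t_A'}\le\sqrt e\,(1+\Theta)e^{-2\tilde t_A}$ and $e^{-2t_A'}\le\sqrt e\,(1+e^{-2t_A})$, where $\Theta=\Theta(t)$. Hence
\[
D(t')\le C(1+\Theta)^CD(\tilde t),\qquad
\pi(t')\ge c\exp\Big(-\alpha\int_0^\infty|\tilde T_y|\,dy-2\sqrt e\,\Theta\Big).
\]
Also $\Sigma_{t'}\ge\Sigma_t$, so $q_{t'}\ge q_tD(t)/D(t')$ pointwise. Integrate this against $\pi$ over the cube. Let $t^+$ be the coordinatewise positive part of $t$. Using $D(t)\ge D(t^+)$ and \eqref{eq:det} for $t^+$ and $\tilde t$, we obtain
\[
\int\frac{q_t^2}q\le\sup\frac{q_t}q\le C(1+\Theta)^Ce^{2\sqrt e\,\Theta}\exp\int_0^\infty\gamma^B(T_y)\,dy.
\]
Moreover, $\pi(t)\le C(1+\Theta)^C\exp(-2\Theta-\alpha\int_0^\infty|T_y|\,dy)$. Since $2-\sqrt e>1/4$, it follows that
\begin{equation}\label{eq:weight}
\Big(\int\frac{q_t^2}q\Big)^{1/2}\pi(t)\le C\exp\Big(-\frac\Theta4-\frac12\int_0^\infty\big(2\alpha|T_y|-\gamma^B(T_y)\big)\,dy\Big).
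\end{equation}
The inner integrand is at least $\alpha|T_y|$, so the right-hand side is integrable over $\R^B$.

\emph{Step 4: conclusion.} Put $y_k=\log(k/\log k)$. Suppose first that $T_{y_k}$ is not revealing. Then $p(A_0)^2\le C\sum_{A\in B\setminus T_{y_k}}p(A)^2$ for all $p\in\Sp_B$, so $\varsigma^2(t)\ge ce^{-2y_k}$. These $t$ contribute at most $Ce^{-c(\log k)^2}$ to \eqref{eq:mink}.

If $T_{y_k}$ is revealing, then so is $T_y$ for every $y\le y_k$. By Lemma \ref{lem:box}, the right-hand side of \eqref{eq:weight} is then at most
\[
Ce^{-\kappa y_k/2}\prod_{A\in B}\exp\Big(-\frac14e^{-2t_A}-\frac\alpha2|A|\,(t_A-y_k)^+\Big).
\]
Its integral is at most $Ce^{-\kappa y_k/2}(1+y_k)^{\card B}\le k^{-\kappa/2}(\log k)^C$. Inserting both contributions into \eqref{eq:mink} completes the proof.
\end{proof}

\end{document}
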